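\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.2in]{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{algorithm}[theorem]{Algorithm}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\HH}{\mathcal{H}}
\newcommand{\GG}{\mathcal{G}}
\newcommand{\KK}{\mathcal{K}}
\DeclareMathOperator{\id}{Id}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator*{\argmin}{argmin}

\title{Shortening and unifying the convergence proof\\ for the ADMM algorithm with variable metrics}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\noindent\textbf{Abstract.} Banert, Bo\c{t} and Csetnek proved that a proximal ADMM algorithm with variable metrics and a gradient step converges weakly in Hilbert spaces under each of three alternative assumptions. We give a short, self-contained proof of their theorem with no case distinctions. After a shift of one index, the algorithm is a forward-backward scheme with semidefinite metrics. A single elementary estimate compensates for the lack of definiteness: it shows that the iterates are bounded, that their increments vanish and that their weak cluster point is unique. The proof needs only one condition, which each of the three original assumptions implies.

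\section{Introduction}\label{sec1}

This note concerns the alternating direction method of multipliers (ADMM) for the problem
\begin{equation}\label{prim}
\inf_{x\in\HH}\{f(x)+h(x)+g(Ax)\}.
\end{equation}
Throughout, $A:\HH\to\GG$ is a bounded linear operator between real Hilbert spaces, and $f:\HH\to\R\cup\{+\infty\}$ and $g:\GG\to\R\cup\{+\infty\}$ are proper, convex and lower semicontinuous. The function $h:\HH\to\R$ is convex and Fr\'echet differentiable, and $\nabla h$ is Lipschitz continuous with constant $L\geq0$. One looks for a saddle point of the Lagrangian
$$l(x,z,y)=f(x)+h(x)+g(z)+\langle y,Ax-z\rangle$$
on $\KK:=\HH\times\GG\times\GG$. The set $S$ of saddle points consists of the solutions of the optimality system
\begin{equation}\label{kkt}
-A^*y-\nabla h(x)\in\partial f(x),\qquad y\in\partial g(z),\qquad z=Ax.
\end{equation}

For bounded self-adjoint operators, $U\succcurlyeq U'$ means that $U-U'$ is positive semidefinite. For $U\succcurlyeq0$ we write $\|u\|_U^2=\langle u,Uu\rangle$. Banert, Bo\c{t} and Csetnek \cite{bbc} introduced the following method.

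\begin{algorithm}\label{alg}
Given $c>0$, a point $(x^0,z^0,y^0)\in\KK$ and operators $M_1^k\succcurlyeq0$ on $\HH$ and $M_2^k\succcurlyeq0$ on $\GG$, compute for $k\geq0$
\begin{align}
x^{k+1}&\in\argmin_{x\in\HH}\Big\{f(x)+\langle x-x^k,\nabla h(x^k)\rangle+\tfrac c2\|Ax-z^k+c^{-1}y^k\|^2+\tfrac12\|x-x^k\|^2_{M_1^k}\Big\},\label{alg-x}\\
z^{k+1}&=\argmin_{z\in\GG}\Big\{g(z)+\tfrac c2\|Ax^{k+1}-z+c^{-1}y^k\|^2+\tfrac12\|z-z^k\|^2_{M_2^k}\Big\},\label{alg-z}\\
y^{k+1}&=y^k+c(Ax^{k+1}-z^{k+1}).\label{alg-y}
\end{align}
\end{algorithm}

Its special cases include the classical ADMM, the proximal ADMM studied by Shefi and Teboulle \cite{st} and a primal-dual method of Condat \cite{condat}. The main theorem of \cite{bbc} (Theorem 15, in Subsection 3.2) supposes that $S\neq\emptyset$ and
\begin{equation}\label{standing}
M_1^k\succcurlyeq M_1^{k+1}\succcurlyeq\tfrac L2\id,\qquad M_2^k\succcurlyeq M_2^{k+1}\succcurlyeq0\qquad\forall k\geq0.
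\end{equation}
It asserts that the iterates converge weakly to a point of $S$ whenever one of the following holds for all $k\geq 0$, with positive constants $\alpha,\alpha_1,\alpha_2$ independent of $k$:
\begin{itemize}
\item[(I)] $M_1^k-\frac L2\id\succcurlyeq\alpha_1\id$;
\item[(II)] $M_1^k-\frac L2\id+A^*A\succcurlyeq\alpha\id$ and $M_2^k\succcurlyeq\alpha_2\id$;
\item[(III)] $M_1^k-\frac L2\id+A^*A\succcurlyeq\alpha\id$ and $2M_2^{k+1}\succcurlyeq M_2^k$.
\end{itemize}
The proof in \cite{bbc} first derives a Fej\'er-type inequality by a componentwise computation and then treats the three cases in turn. Case (I) uses the variable metric Opial lemma of \cite{cv}, case (II) needs its own boundedness and uniqueness arguments, and case (III) needs a second Lyapunov function. The version for monotone operators in \cite{bc} is organized in the same way.

Shorter arguments are known when $h=0$ and the metrics are constant. Cai, Gu, He and Yuan \cite{cghy} observed that ADMM, with its updates cyclically reordered, is a proximal point method with a semidefinite metric. Sun, Yuan, Zhang and Zhao \cite{syzz} established this for the proximal ADMM in finite dimensions, so that the theory of degenerate proximal point methods of Bredies, Chenchene, Lorenz and Naldi \cite{bcln} applies. Extensions of that theory allow a forward step with a fixed metric \cite{xue}, metrics with summable variation in operator norm \cite{lmn}, or variable metrics with a common kernel in finite dimensions \cite{lrs}. These settings do not contain that of \cite{bbc}, where there is a forward step, the kernels may grow, and the metrics need not converge in norm.

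We borrow the reordering from \cite{cghy,syzz} and proceed as follows:

$\bullet$ we write Algorithm \ref{alg} as one inclusion, from which the Fej\'er-type inequality can be read off;

$\bullet$ we bound the distance between two arbitrary points of $\KK$ by their distance in the semidefinite metric plus their residuals in the last two conditions of \eqref{kkt} (Lemma \ref{key});

$\bullet$ we use this bound to prove weak convergence under \eqref{standing} and the single condition
\begin{equation}\label{H}
\exists\alpha>0\ \ \forall k\geq0:\qquad M_1^k-\tfrac L2\id+A^*A\succcurlyeq\alpha\id.\tag{H}
\end{equation}

Condition \eqref{H} follows from (I), since $A^*A\succcurlyeq0$, and it is part of both (II) and (III). We therefore obtain the whole theorem of \cite{bbc}, and see that the extra requirements on $M_2^k$ in (II) and (III) can be deleted. Only textbook facts on Hilbert spaces and convex functions \cite{book} are used.

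\section{The ADMM algorithm as a forward-backward scheme with semidefinite variable metrics}\label{sec2}

For $w=(x,z,y)\in\KK$ set
$$Tw:=(\partial f(x)+A^*y)\times(\partial g(z)-y)\times\{z-Ax\},\qquad Cw:=(\nabla h(x),0,0).$$
By \eqref{kkt}, $w\in S$ if and only if $-Cw\in Tw$. The operator $T$ is monotone, since it is the sum of the subdifferential of $w\mapsto f(x)+g(z)$ and the linear operator $Bw:=(A^*y,-y,z-Ax)$, which satisfies $\langle Bw,w\rangle=0$.

For $k\geq1$ define the shifted iterates and the metrics
$$w^k:=(x^k,z^{k-1},y^{k-1}),\qquad W_kw:=\big(M_1^kx+A^*(y+cAx),\ M_2^{k-1}z,\ c^{-1}(y+cAx)\big).$$
Each $W_k$ is self-adjoint and positive semidefinite, with
\begin{equation}\label{Wnorm}
\|w\|_{W_k}^2=\|x\|^2_{M_1^k}+\|z\|^2_{M_2^{k-1}}+c^{-1}\|y+cAx\|^2.
\end{equation}

\begin{lemma}\label{shift}
The iterates of Algorithm \ref{alg} satisfy
\begin{equation}\label{fb}
W_k(w^k-w^{k+1})-Cw^k\in Tw^{k+1}\qquad\forall k\geq1.
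\end{equation}
\end{lemma}

\begin{proof}
By \eqref{alg-y}, $(y^{k-1}+cAx^k)-(y^k+cAx^{k+1})=c(z^k-Ax^{k+1})$. This gives the third component of \eqref{fb}, and it turns the first two into
\begin{align*}
M_1^k(x^k-x^{k+1})+cA^*(z^k-Ax^{k+1})-\nabla h(x^k)&\in\partial f(x^{k+1})+A^*y^k,\\
M_2^{k-1}(z^{k-1}-z^k)&\in\partial g(z^k)-y^k.
\end{align*}
These are the optimality conditions for $x^{k+1}$ in \eqref{alg-x} and, in view of \eqref{alg-y}, for $z^k$ in \eqref{alg-z}.
\end{proof}

The forward step is controlled by a well-known consequence of the Baillon--Haddad theorem. We include a direct proof, valid for all $L\geq0$.

\begin{lemma}\label{three}
For all $a,a',b\in\HH$ one has $\langle\nabla h(a)-\nabla h(b),a'-b\rangle\geq-\frac L4\|a'-a\|^2$.
\end{lemma}

\begin{proof}
By convexity and the descent lemma, $D(u,v):=h(u)-h(v)-\langle\nabla h(v),u-v\rangle$ lies between $0$ and $\frac L2\|u-v\|^2$. With $d:=\frac12(a'-a)$, the inner product equals
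\[
D(a+d,b)+D(b-d,a)-D(a+d,a)-D(b-d,b)\geq-L\|d\|^2.\qedhere
\]
\end{proof}

\section{Convergence analysis under a single assumption on the metrics}\label{sec3}

Assume \eqref{standing} and put $V_kw:=W_kw-(\frac L2x,0,0)$ for $k\geq 1$. Thus $\|w\|^2_{V_k}$ is given by \eqref{Wnorm} with $M_1^k-\frac L2\id$ in place of $M_1^k$, and
$$W_k\succcurlyeq V_k\succcurlyeq0,\qquad W_k\succcurlyeq W_{k+1}.$$
Since $\|U\|U\succcurlyeq U^2$ for every $U\succcurlyeq0$, we also have
\begin{equation}\label{op}
\|Uw\|^2\leq\|W_1\|\,\|w\|_U^2\qquad\text{whenever }W_1\succcurlyeq U\succcurlyeq0.
\end{equation}

\subsection{Recovering the norm from the seminorms}

We measure the violation of the last two conditions in \eqref{kkt} at $w=(x,z,y)$ by
$$\rho(w):=\dist(y,\partial g(z))+\|z-Ax\|\in[0,+\infty].$$
In particular, $\rho$ vanishes on $S$.

\begin{lemma}\label{key}
Under \eqref{standing} and \eqref{H} there is a constant $\kappa>0$, depending only on $c$ and $\alpha$, such that
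$$\|w_1-w_2\|\leq\kappa\big(\|w_1-w_2\|_{V_k}+\rho(w_1)+\rho(w_2)\big)\qquad\forall w_1,w_2\in\KK\ \ \forall k\geq1.$$
\end{lemma}

\begin{proof}
Let $\delta$ be the sum in parentheses, which we may assume finite. Write $w_i=(x_i,z_i,y_i)$ and $w_1-w_2=(x,z,y)$. Let $u_i$ be the projection of $y_i$ onto the nonempty closed convex set $\partial g(z_i)$, and put $u:=u_1-u_2$. Then
$$\|u-y\|\leq\delta,\qquad\|y+cAx\|\leq\sqrt c\,\delta,\qquad\|z-Ax\|\leq\delta.$$
Monotonicity of $\partial g$ gives $\langle u,z\rangle\geq0$, so
$$c\|z\|\leq\|u+cz\|=\|(u-y)+(y+cAx)+c(z-Ax)\|\leq(1+\sqrt c+c)\delta.$$
Hence $Ax=z-(z-Ax)$ and $y=(y+cAx)-cAx$ are also bounded in norm by constant multiples of $\delta$. So is $x$, because \eqref{H} gives $\alpha\|x\|^2\leq\delta^2+\|Ax\|^2$.
\end{proof}

\subsection{Weak convergence of the iterates}

Under \eqref{H} we have $M_1^k+cA^*A\succcurlyeq\min\{1,c\}\alpha\id$. Both subproblems in Algorithm \ref{alg} are then strongly convex, so the iterates exist and are unique.

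\begin{theorem}\label{main}
Suppose that $S\neq\emptyset$ and that \eqref{standing} holds. If \eqref{H} is satisfied, in particular if one of {\rm(I)}, {\rm(II)}, {\rm(III)} is, then the sequence $(x^k,z^k,y^k)_{k\geq0}$ of Algorithm \ref{alg} converges weakly to a point of $S$.
\end{theorem}

\begin{proof}
\emph{Step 1: Fej\'er monotonicity.} Let $w^*=(x^*,z^*,y^*)\in S$ and $k\geq1$. Apply the monotonicity of $T$ to \eqref{fb} and $-Cw^*\in Tw^*$, and then use Lemma \ref{three}:
$$\langle W_k(w^k-w^{k+1}),w^{k+1}-w^*\rangle\geq\langle\nabla h(x^k)-\nabla h(x^*),x^{k+1}-x^*\rangle\geq-\tfrac L4\|x^{k+1}-x^k\|^2.$$
Twice the left-hand side equals $\|w^k-w^*\|^2_{W_k}-\|w^{k+1}-w^*\|^2_{W_k}-\|w^k-w^{k+1}\|^2_{W_k}$. As $W_k\succcurlyeq W_{k+1}$, we get
\begin{equation}\label{fejer}
\|w^{k+1}-w^*\|^2_{W_{k+1}}+\|w^k-w^{k+1}\|^2_{V_k}\leq\|w^k-w^*\|^2_{W_k}.
\end{equation}
Therefore $\|w^k-w^*\|_{W_k}$ converges for every $w^*\in S$, and $\|w^k-w^{k+1}\|_{V_k}\to0$.

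\smallskip
\emph{Step 2: the sequence is bounded and its increments vanish.} The operators $V_k$ and $W_k$ have the same second and third components. These two components of \eqref{fb}, together with \eqref{op}, give
$$\rho(w^{k+1})\leq2\|V_k(w^k-w^{k+1})\|\to0.$$
Lemma \ref{key}, applied to the pairs $(w^k,w^*)$ and $(w^k,w^{k+1})$, now shows that $(w^k)_{k\geq1}$ is bounded and that $\|w^k-w^{k+1}\|\to0$.

\smallskip
\emph{Step 3: weak cluster points lie in $S$.} We have $T+C=\partial F+B$, where $F(w):=f(x)+h(x)+g(z)$ is proper, convex and weakly lower semicontinuous. By \eqref{fb},
$$v^{k+1}:=W_k(w^k-w^{k+1})+Cw^{k+1}-Cw^k\in\partial F(w^{k+1})+Bw^{k+1},$$
and $\|v^{k+1}\|\leq(\|W_1\|+L)\|w^k-w^{k+1}\|\to0$. Since $\langle Bw^k,w^k\rangle=0$, the subgradient inequality reads
$$F(w)\geq F(w^k)+\langle v^k,w-w^k\rangle-\langle Bw^k,w\rangle\qquad\forall w\in\KK\ \ \forall k\geq2.$$
If a subsequence of $(w^k)$ converges weakly to $p$, taking the lower limit along it gives $F(w)\geq F(p)-\langle Bp,w\rangle=F(p)-\langle Bp,w-p\rangle$ for all $w$. Thus $-Bp\in\partial F(p)$, that is, $p\in S$.

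\smallskip
\emph{Step 4: there is only one weak cluster point.} Let $p,q\in S$ be weak limits of two subsequences of $(w^k)$, and put $d:=p-q$. The numbers $\|d\|^2_{W_k}$ decrease to a limit, and \eqref{op} gives
$$\|W_jd-W_kd\|^2\leq\|W_1\|\big(\|d\|^2_{W_j}-\|d\|^2_{W_k}\big)\qquad\text{for }1\leq j\leq k.$$
So $W_kd$ converges in norm to some $e\in\KK$. By Step 1, the expression
$$\|w^k-q\|^2_{W_k}-\|w^k-p\|^2_{W_k}=\langle W_kd,2w^k-p-q\rangle$$
has a limit. It equals $\langle e,d\rangle$ along the first subsequence and $-\langle e,d\rangle$ along the second. Hence $\|d\|^2_{W_k}\to\langle e,d\rangle=0$. Lemma \ref{key}, applied to $(p,q)$, yields $\|d\|\leq\kappa\|d\|_{W_k}\to0$, so $p=q$.

The bounded sequence $w^k=(x^k,z^{k-1},y^{k-1})$ therefore converges weakly to a point of $S$, and $(x^k,z^k,y^k)$ has the same weak limit.
\end{proof}

\begin{remark}
Steps 1, 3 and 4 follow the usual pattern for forward-backward methods in a product space \cite{condat,vu}. Step 4 is Opial's argument \cite{opial} in the variable metric form of \cite{cv}, which also appears in case (II) of \cite{bbc}. Lemma \ref{key} takes the role that the Lipschitz hypothesis on the preconditioned resolvent has in \cite[Theorem 2.9]{bcln}, and its estimate for $z$ is the familiar argument for the nonexpansiveness of resolvents.

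It is this lemma that removes the three cases. In \cite{bbc}, the relation $z^k-z^{k+1}\to0$ is obtained from the definiteness of $M_1^k-\frac L2\id$ in case (I), from that of $M_2^k$ in case (II), and by telescoping a modified Lyapunov function in case (III). The telescoping is what requires $2M_2^{k+1}\succcurlyeq M_2^k$. Here the monotonicity of $\partial g$ is applied to consecutive iterates only after their residuals are known to tend to zero, so nothing besides \eqref{fejer} has to telescope.
\end{remark}

\begin{remark}
(i) Theorem \ref{main} is strictly more general than the theorem of \cite{bbc}. For $\HH=\GG=\R$, $A=\id$, $M_1^k=\frac L2\id$ and $M_2^k=3^{-k}\id$, conditions \eqref{standing} and \eqref{H} hold, while (I), (II) and (III) all fail.

(ii) If $\HH$ is finite dimensional and $M_1^k=M_1\succcurlyeq\frac L2\id$ is constant, then \eqref{H} is necessary for the conclusion to hold for all admissible $f,g,h$. Indeed, if \eqref{H} fails, there is $d\neq0$ with $Ad=0$ and $M_1d=\frac L2d$. Take $f=0$, $g=0$ and $h=\frac L2\|\cdot\|^2$. Then $0\in S$, and the divergent sequence $(x^k,z^k,y^k)=((-1)^kd,0,0)$ satisfies \eqref{alg-x}--\eqref{alg-y}.
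\end{remark}

\end{document}
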